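# Rectangular Pulses for the Peak-Limited Discrete Poisson Channel with Unimodal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter with peak power $A$ and total power $P>A$ must spread its budget over several time slots. We ask whether pausing, or transmitting below the peak, can lower the error probability over a discrete Poisson channel with memory and positive dark noise. Suppose that the channel coefficients are unimodal, as they are for diffusion, and that either $P/A$ is an integer or the coefficients are symmetric. We show that rectangular pulses separated by guard intervals are then exactly optimal whenever they fit in the block. This holds at every power level, for any number of messages, and even among feedback codes that meet both constraints on every output sequence. For one bit without feedback, truncating this code is optimal in every shorter block, provided that the power is high and $P/A$ is fixed. Without unimodality a pause can help, and finding an optimal one-bit code is NP-hard. The main tool is a rearrangement inequality for unimodal kernels that requires neither symmetry nor log-concavity.

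## I. Introduction

The discrete Poisson channel with memory is a standard model of molecular communication [2]. Molecules released in one slot reach the receiver over the next few slots, where they are counted together with dark noise. When the message is short, the relevant figure of merit is the exact error probability. Codes that minimize it are known only in special cases, such as those of [3] for binary-input memoryless channels.

Ahmadypour and Gohari [1] studied this problem for one bit sent over a Poisson channel. Under a total-power constraint alone, they showed that two separated one-slot bursts are optimal when the block is longer than the memory. Under a peak-power constraint alone, they showed that on/off keying is optimal at high power. With both constraints, they solved the memoryless case at high power and left channels with memory open.

The two constraints together raise a question of pulse shape. A burst is no longer available, so the transmitter must schedule several releases whose arrivals overlap. Should it release at full rate until the budget is spent, or can it align the arrivals better by pausing? We show that the answer depends on the shape of the channel response. The response of physical interest comes from the first-passage density
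$$c\,t^{-3/2}e^{-a/t-bt},\qquad a>0,\ b\ge 0 .$$
Its logarithmic derivative is $(a-3t/2-bt^2)/t^2$. The density is therefore unimodal, but it is neither symmetric nor log-concave.

Pulsed signal sets for memoryless Poisson detection go back to Karp and Gagliardi [4]. Li [5, Theorem 7] proved that disjoint signals are optimal in a memoryless two-level Poisson model with enough bands and no feedback. Feedback does not help to send one bit over the Gaussian channel under a hard energy constraint [6]. It does help over the Poisson channel when only the expected energy is constrained [7]. None of these works treats memory.

As in [1], we compare received signals in the majorization order. There, convexity shows that a burst majorizes every other signal. Under a peak constraint, convexity leaves all on/off patterns as candidates, and a rearrangement inequality is needed. Such inequalities are classical for symmetric kernels [8, Ch. X]. For log-concave kernels on the line they follow from the work of Lewis and Thompson [9]; see also [10, Remark 6] and [11]. We prove one for every unimodal kernel on the integers, which to our knowledge is new. The proof slides intervals, in the spirit of [12].

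Our results are the following. In the first two, the coefficients are unimodal, and either $P/A$ is an integer or the coefficients are symmetric.

1. Separated rectangular pulses are optimal whenever they fit in the block, for any power and any number of messages, with or without feedback. In continuous time without feedback, unimodality alone suffices.
2. For one bit without feedback, the truncation of this code is optimal for every blocklength at high power. This extends [1, Theorem 7] to channels with memory.
3. For arbitrary coefficients, finding an optimal one-bit code is NP-hard.

Section II sets up the model and Section III states the results. Section IV contains the proofs, with three lemmas deferred to the Appendix.

## II. Problem Formulation

Signal and coefficient sequences are nonnegative and finitely supported, and they are extended by zeros to all of $\mathbb Z$.

**Channel Model:** The channel has dark noise $d>0$ and coefficients $\pi=(\pi_0,\dots,\pi_{K-1})$, with $\pi_0,\pi_{K-1}>0$. Write $|\pi|=\sum_j\pi_j$. The *profile* of an input $x=(x_0,\dots,x_{N-1})$ is the convolution $x*\pi$. Given the message and the earlier outputs,
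$$Y_t\sim\mathsf{Poisson}\big(d+(x*\pi)_t\big),\qquad 0\le t\le N+K-2 .$$

A sequence is *unimodal* if it is nondecreasing up to some index, called a mode, and nonincreasing afterwards. If $\pi$ is unimodal, all $K$ coefficients are positive. We call $\pi$ *symmetric* if $\pi_j=\pi_{K-1-j}$ for all $j$.

**Transmitter Model:** Message $m\in\{1,\dots,M\}$ has prior probability $p_m$ and is sent as a codeword $x_m$ satisfying
$$0\le x_{m,t}\le A,\qquad \sum_{t=0}^{N-1}x_{m,t}\le P. \tag{1}$$
In a code with feedback, $x_{m,t}$ is a function of $y_0,\dots,y_{t-1}$, and (1) must hold for every output sequence. We write $\lambda_m=x_m*\pi$. A *one-bit code* has $M=2$, equal priors and no feedback. Its two profiles are denoted by $\lambda$ and $\mu$.

Write $P=(n+f)A$, with $n$ an integer and $0\le f<1$, and let $\ell=\lceil P/A\rceil$. The *rectangular pulse* and its profile are
$$r=(\underbrace{A,\dots,A}_{n},fA),\qquad v=r*\pi .$$
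In the *pulse code*, $x_m$ is $r$ delayed by $(m-1)(\ell+K-1)$ slots. The profiles of this code have disjoint supports.

**Receiver Model:** The receiver chooses a most probable message. Let
$$\phi(u,z)=e^{-u}(1+u/d)^z$$
be the likelihood ratio of $\mathsf{Poisson}(d+u)$ to $\mathsf{Poisson}(d)$. If the $Z_t$ are independent $\mathsf{Poisson}(d)$ variables, the error probability is
$$\mathbb P_{\rm e}=1-\mathbb E\max_m\,p_m\prod_t\phi\big(\lambda_{m,t}(Z_0,\dots,Z_{t-1}),Z_t\big). \tag{2}$$

For a sequence $w$, put $\Lambda(w)=\prod_i\phi(w_i,Z_i)$. Define
$$\mathcal E(w_1,\dots,w_M)=1-\mathbb E\max_m\,p_m\Lambda_m(w_m),$$
where $\Lambda_1,\dots,\Lambda_M$ use independent copies of $(Z_i)$. By (2), this is the error probability when the profiles are rearrangements of $w_1,\dots,w_M$ with disjoint supports. In particular, the pulse code has error probability
$$\mathcal E^\star=\mathcal E(v,\dots,v).$$

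## III. Main Results

We consider unimodal channels first, in long and then in short blocks, and afterwards turn to general channels.

### A. Code design for long blocks

**Theorem 1.** *Let $\pi$ be unimodal, and assume that $P/A$ is an integer or that $\pi$ is symmetric. Then, for any $M$, any prior and any blocklength, every code satisfying (1), with or without feedback, has $\mathbb P_{\rm e}\ge\mathcal E^\star$. Hence the pulse code is optimal whenever*
$$N\ge M\ell+(M-1)(K-1).$$

The proof is in Section IV-B. The pulse code does not depend on $d$, on the prior, or on the values of the coefficients. For one bit and integer $P/A$, every deviation from its shape costs something.

**Theorem 2.** *Let $\pi$ be unimodal, $K\ge2$ and $P=nA$. A one-bit code has error probability $\mathcal E^\star$ if and only if*

- *each codeword equals $A$ in $n$ consecutive slots and is zero elsewhere, and*
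- *at least $K-1$ slots lie between the two pulses.*

*In particular, a one-bit code attaining $\mathcal E^\star$ exists exactly when $N\ge 2n+K-1$.*

The proof is in Section IV-C.

The condition on $P/A$ disappears in continuous time. There, a codeword is a measurable function $x_m:[0,\infty)\to[0,A]$ with $\int x_m\le P$. The receiver observes a Poisson process of intensity $d+x_m*h$, where $h\ge0$ is the channel response.

**Corollary 3.** *Let $h$ be an integrable unimodal function on $[0,\infty)$, and let $A$, $P$, $M$ and the prior be arbitrary. Let $\mathbb P_{\rm e}(\tau)$ be the error probability of $M$ pulses of height $A$ and duration $P/A$, separated by guard intervals of length $\tau$. The infimum of the error probability over all continuous-time codes without feedback is $\lim_{\tau\to\infty}\mathbb P_{\rm e}(\tau)$. If $h$ vanishes outside $[0,\tau]$, then $\mathbb P_{\rm e}(\tau)$ is the minimum.*

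The proof is in Section IV-D. In discrete time, the extra hypothesis of Theorem 1 cannot be dropped.

**Example 4.** Take one bit with $\pi=(2/3,1/3)$, $A=6$, $P=9$ and $N\ge5$. The pulses $(6,3)$ and $(3,6)$ have profiles $(4,4,1)$ and $(2,5,2)$. If each of $w,w'$ is one of these profiles, then as $d\to0$,
$$2e^9\mathcal E(w,w')=\mathbb E\min\{e^9\Lambda_1(w),e^9\Lambda_2(w')\}=1+d\sum_{i,j}\min(w_i,w'_j)+O(d^2).$$
Indeed, the minimum is $1$ unless both supports contain a count. Exactly one count in each gives the linear term. The outcomes with $j$ and $k$ counts contribute at most $(3d)^{j+k}(1+5/d)^{\min(j,k)}/(j!\,k!)$, so the remaining terms sum to $O(d^2)$.

The coefficient of $d$ is $21$ when $w=w'$ and $19$ otherwise. For small $d$, two mirror-image pulses therefore beat the pulse code.

### B. Code design for short blocks

When the pulse code does not fit, it can be cut off at the end of the block.

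**Theorem 5.** *Fix $N$, $d$, a unimodal $\pi$ and $\beta>0$. Assume that $\beta$ is an integer or that $\pi$ is symmetric. There is an $A^*$ such that, for $A\ge A^*$ and $P=\beta A$, the first $N$ slots of the two-message pulse code form an optimal one-bit code.*

The proof is in Section IV-E. For $K=1$ this is the code of [1, Theorem 7]. With memory, the first pulse and the guard interval are served first, and the second pulse receives only the slots that remain. The numerical results in [1, Section III-B] indicate that the restriction to high power is needed.

### C. Code design without unimodality

**Example 6.** Take one bit with $\pi=(1/2,0,1/2)$, $P=2A$ and $N\ge8$. The pulse $(A,A)$ has profile $\frac A2(1,1,1,1)$. The interrupted pulse $(A,0,A)$ has profile $\frac A2(1,0,2,0,1)$. By Lemma 12, two separated interrupted pulses strictly beat the pulse code for all $A$ and $d$.

In general, deciding where to pause is intractable, even if a small loss is tolerated.

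**Theorem 7.** *Consider the following task. The input consists of rational $\pi$, $d$, $A$ and $\eta>0$, and integers $n$ and $N\ge2n+K-1$. The output is a rational one-bit code that satisfies (1) with $P=nA$ and has error probability within $\eta$ of the minimum. Unless $\mathsf P=\mathsf{NP}$, no algorithm performs this task in time polynomial in $N$, $1/\eta$ and the largest numerator or denominator in the input.*

The proof is in Section IV-F.

## IV. Proofs

### A. Majorization

Let $\sigma_k(w)$ be the sum of the $k$ largest entries of $w$, with $\sigma_0=0$. We write $w\prec_{\rm w}w'$ if $\sigma_k(w)\le\sigma_k(w')$ for all $k$. Let $S$ denote the unit delay, so that $(Sw)_t=w_{t-1}$.

Every unimodal sequence $h$ has the following property for each $k\ge1$:
$$\text{there are no } t\le t' \text{ with } h_t<h_{t-k}\ \text{ and }\ h_{t'}>h_{t'-k}. \tag{3}$$
To see this, let $j_0$ be a mode. The two inequalities would force $t>j_0$ and $t'-k<j_0$. Then $h_{t-k}\le h_{t'-k}<h_{t'}\le h_t<h_{t-k}$, which is impossible.

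The next lemma says that closing a gap in the input concentrates the output.

**Lemma 8.** *Let $h$ be unimodal. Let $u$ be supported in $(-\infty,c]$ and $w$ in $[c,\infty)$. Then*
$$(u+Sw)*h\prec_{\rm w}(u+w)*h .$$

*Proof.* Put $U=u*h$ and $W=w*h$. We first show that, for all $i<j$,
$$W_j-W_i\ge0\quad\text{or}\quad U_i-U_j\ge0. \tag{4}$$
If both fail, there are $s\le c\le s'$ with $h_{j-s'}<h_{i-s'}$ and $h_{j-s}>h_{i-s}$. This contradicts (3) with $k=j-i$.

Now split a finite set $T\subset\mathbb Z$ into maximal runs of consecutive integers. On a run $\{i+1,\dots,j\}$, the sum of $U+SW$ is
$$\sum_{t=i+1}^{j}U_t+\sum_{t=i}^{j-1}W_t .$$
The sum of $U+W$ over the same run exceeds this by $W_j-W_i$. Its sum over the shifted run $\{i,\dots,j-1\}$ exceeds it by $U_i-U_j$. By (4), one of these two choices loses nothing.

Make such a choice for every run. The sets $\{i,\dots,j\}$ belonging to different runs are disjoint, because $i\notin T$. The chosen runs therefore form a set $T'$ with $|T'|=|T|$ and $\sum_{T'}(U+W)\ge\sum_T(U+SW)$. ∎

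**Theorem 9.** *Let $\pi$ be unimodal, and let $\tilde r$ be $r$ written in reverse order. If $0\le x_t\le A$ and $\sum_tx_t\le P$, then*
$$\sigma_k(x*\pi)\le\max\{\sigma_k(r*\pi),\,\sigma_k(\tilde r*\pi)\}\quad\text{for all }k.$$
*In particular, $x*\pi\prec_{\rm w}v$ if $P/A$ is an integer or $\pi$ is symmetric.*

*Proof.* Put $h_j=\pi_{-j}$, and let $T$ be a set of $k$ integers. The constraints on $x$ give
$$\sum_{t\in T}(x*\pi)_t=\sum_sx_s(\mathbf 1_T*h)_s\le A\big[(1-f)\sigma_n(\mathbf 1_T*h)+f\sigma_{n+1}(\mathbf 1_T*h)\big]. \tag{5}$$

Suppose that some $c\notin T$ lies between $\min T$ and $\max T$. Move the part of $T$ to the right of $c$ one step to the left. By Lemma 8, the right side of (5) does not decrease. After finitely many such moves and a translation, $T$ becomes $I=\{0,\dots,k-1\}$.

The sequence $g=\mathbf 1_I*h$ satisfies $g_t-g_{t-1}=h_t-h_{t-k}$, so it is unimodal by (3). Starting at a mode and repeatedly adjoining the larger neighbour lists its entries in nonincreasing order. Thus $n$ largest entries of $g$ occupy an interval, and a next largest entry is adjacent to that interval. For a suitable translate $x^*$ of $r$ or $\tilde r$, it follows that
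$$A\big[(1-f)\sigma_n(g)+f\sigma_{n+1}(g)\big]=\sum_sx^*_sg_s=\sum_{t\in I}(x^**\pi)_t\le\sigma_k(x^**\pi).$$
This proves the inequality.

If $f=0$, then $\tilde r$ is a translate of $r$. If $\pi$ is symmetric, then $\tilde r*\pi$ is $v$ in reverse order. In both cases the maximum equals $\sigma_k(v)$. ∎

### B. Proof of Theorem 1

We show that a majorization bound valid on every output sequence cannot be beaten by overlapping the codewords or by using feedback.

**Lemma 10.** *Let $c_1,\dots,c_M\ge0$, and let $v_1,\dots,v_M$ be sequences. For $0\le t<T$, let $\lambda_{m,t}\ge0$ be a function of $Z_0,\dots,Z_{t-1}$. Suppose that $(\lambda_{m,t})_{t<T}\prec_{\rm w}v_m$ for every $m$ and every realization. Then*
$$\mathbb E\max_m\,c_m\prod_{t<T}\phi(\lambda_{m,t},Z_t)\le\mathbb E\max_m\,c_m\Lambda_m(v_m).$$

*Proof.* We use induction on $T$. For $T=0$ the claim follows from $\mathbb E\Lambda_m(v_m)=1$. For $T\ge1$, the numbers $u_m=\lambda_{m,0}$ are deterministic.

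**Step 1: removing the first slot.** Fix $m$ and drop it from the notation, so that $v_1\ge v_2\ge\cdots$ now denote the sorted entries of $v=v_m$. Note that $u\le v_1$. We construct a sequence $v'$ such that
$$(u,v')\prec_{\rm w}v,\qquad\text{and}\qquad (u,w)\prec_{\rm w}v\ \Longrightarrow\ w\prec_{\rm w}v'. \tag{6}$$

If $u=0$, take $v'=v$. Otherwise choose $j$ with $v_j\ge u>v_{j+1}$, and replace the two entries $v_j,v_{j+1}$ by the single entry $v_j+v_{j+1}-u$. This entry and $u$ both lie in $[v_{j+1},v_j]$, and their sum is $v_j+v_{j+1}$. This gives the first relation.

For the second, $\sigma_k(v')$ equals $\sigma_k(v)$ when $k<j$ and $\sigma_{k+1}(v)-u$ when $k\ge j$. Both numbers bound $\sigma_k(w)$ if $(u,w)\prec_{\rm w}v$.

Condition on $Z_0$ and apply the induction hypothesis, using (6). The left side of the lemma is at most
$$\mathbb E\max_m\,c_m\,\phi(u_m,Z_0)\,\Lambda_m(v'_m), \tag{7}$$
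where $Z_0$ is independent of the $\Lambda_m$.

**Step 2: giving each message its own first slot.** Condition on the values $b_m=c_m\Lambda_m(v'_m)$. Since $\phi(u_m,\cdot)$ is nondecreasing, the events $\{b_m\phi(u_m,Z_0)\le z\}$ are nested for each $z$. Hence
$$\mathbb P\Big(\max_mb_m\phi(u_m,Z_0)\le z\Big)=\min_m\mathbb P\big(b_m\phi(u_m,Z_0)\le z\big)\ge\prod_m\mathbb P\big(b_m\phi(u_m,Z_0)\le z\big).$$
So (7) does not decrease when each $m$ uses an independent copy of $Z_0$. The resulting quantity is $\mathbb E\max_mc_m\Lambda_m((u_m,v'_m))$.

**Step 3: restoring $v_m$.** By (6) and Lemma 11, we may replace $(u_m,v'_m)$ by $v_m$ without decreasing this expectation. We do so for one $m$ at a time, conditioning on the other variables. ∎

Now take any code satisfying (1). By Theorem 9, $\lambda_m\prec_{\rm w}v$ for every message and every output sequence. Equation (2) and Lemma 10 give $\mathbb P_{\rm e}\ge\mathcal E^\star$. The pulse code attains this value and occupies $M\ell+(M-1)(K-1)$ slots. ∎

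### C. Proof of Theorem 2

A code of the stated form has two disjoint translates of $v$ as its profiles, so it attains $\mathcal E^\star$.

Conversely, suppose that the profiles $(\lambda,\mu)$ attain $\mathcal E^\star$. Put
$$\lambda'_t=\lambda_t\mathbf 1[\lambda_t\ge\mu_t],\qquad \mu'_t=\mu_t\mathbf 1[\lambda_t<\mu_t].$$
The pair $(\lambda',\mu')$ has error probability at most $\mathcal E^\star$ [1, Lemma 11]. Indeed, this change makes the original log-likelihood ratio stochastically larger under message 1 and smaller under message 2.

The new profiles have disjoint supports, and by Theorem 9 both are weakly majorized by $v$. The sequence $v$ has $q=n+K-1$ positive entries. Lemma 12 therefore gives
$$\sigma_q(\lambda')=\sigma_q(\mu')=\sigma_q(v)=|\pi|P .$$
Since $\lambda'\le\lambda$ and $\sum_t\lambda_t\le|\pi|P$, it follows that $\lambda=\lambda'$, that $x_1$ has total power $P$, and that $\lambda$ has at most $q$ positive entries.

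Let $s_1<\dots<s_k$ be the support of $x_1$. The peak constraint forces $k\ge n$. The number of positive entries of $\lambda$ is
$$K+\sum_{i<k}\min(s_{i+1}-s_i,K).$$
As $K\ge2$, this is at most $q$ only if $k=n$ and the $s_i$ are consecutive. Thus $x_1$ is a rectangular pulse, and by the same argument so is $x_2$. Their profiles are disjoint, so at least $K-1$ slots separate the pulses. ∎

### D. Proof of Corollary 3

Poisson processes of intensities $d+g$ and $d+g'$ can be coupled to agree with probability at least $1-\|g-g'\|_1$. The error probability is therefore $1$-Lipschitz with respect to the largest $L^1$ change of a profile.

Let $\mathcal E_c(g)$ be the error probability when the receiver sees $M$ independent processes, the one indexed by the message having intensity $d+g$ and the others $d$. Put $g^*=A\mathbf 1_{[0,P/A]}*h$. Replacing $h$ by $h\mathbf 1_{[0,\tau]}$ makes the profiles of the pulses disjoint, so
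$$|\mathbb P_{\rm e}(\tau)-\mathcal E_c(g^*)|\le2P\int_\tau^\infty h .$$
It remains to show that every code has $\mathbb P_{\rm e}\ge\mathcal E_c(g^*)$.

For an integer $k$, take $k^2$ consecutive slots of length $\delta=P/(kA)$, starting at $0$. Integrate each $x_m$ and $h$ over these slots. The discrete codewords have peak power at most $P/k$ and total power at most $P$.

The discrete coefficients are unimodal. They are monotone on each side of the slot containing the mode of $h$, and the value on that slot is at least the smaller of its two neighbours. Leading and trailing zero coefficients may be discarded.

Spread each discrete profile uniformly over its slots. Slot counts are sufficient statistics for the resulting step intensities, so the error probability is unchanged. Let $h^\delta$ be the step function formed by the averages of $h$ on the $k^2$ slots. The step profile of $x_m$ differs from $x_m*h$ in $L^1$ by at most
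$$P\|h-h^\delta\|_1+P\sup_{|u|\le\delta}\|h-h(\cdot-u)\|_1+\|h\|_1\int_{k^2\delta}^\infty x_m .$$
This tends to $0$ as $k\to\infty$. The same estimate applies to the rectangular pulse. Apply Theorem 1 with peak power $P/k$ and let $k\to\infty$. ∎

### E. Proof of Theorem 5

If $\beta\ge N$, replacing $\beta$ by $N$ changes neither the feasible set nor the truncated code. If $N\ge2\ell+K-1$, Theorem 1 applies. We may therefore assume that $\ell\le N<2\ell+K-1$. The second codeword of the truncated code then consists of
$$n'=\max(N-\ell-K+1,\,0)<\ell$$
consecutive entries equal to $A$. Call its profile $v'$.

We will show that, for large $A$, an optimal code has a codeword, say $x_2$, with at most $n'$ nonzero entries. Theorem 9 then gives $\lambda\prec_{\rm w}v$ and, applied with total power $n'A$, also $\mu\prec_{\rm w}v'$. By Lemma 10, $\mathbb P_{\rm e}\ge\mathcal E(v,v')$, which is the error probability of the truncated code.

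An optimal code exists by compactness, and it has $\lambda\ne\mu$. All estimates below are as $A\to\infty$ and are uniform over optimal codes.

**Step 1: a lower bound on the error.** Let $\mathbb P_1,\mathbb P_2$ be the two output laws, and put
$$a_t=\log\frac{d+\lambda_t}{d+\mu_t},\qquad G(y)=\log\frac{\mathbb P_1(y)}{\mathbb P_2(y)}=\sum_ta_ty_t-\sum_t(\lambda_t-\mu_t).$$
The receiver decides 1 when $G\ge0$. For $\theta\in[0,1]$, define
$$\nu_t=(d+\lambda_t)^{1-\theta}(d+\mu_t)^\theta,\qquad C=\sum_t\big[d+(1-\theta)\lambda_t+\theta\mu_t-\nu_t\big].$$
Let $\mathbb P_\nu$ be the law of independent Poisson counts with means $\nu_t$. Then
$$\mathbb P_1(y)^{1-\theta}\mathbb P_2(y)^\theta=\mathbb P_2(y)e^{(1-\theta)G(y)}=e^{-C}\mathbb P_\nu(y). \tag{8}$$

Choose $\theta\in(0,1)$ to maximize $C$. After swapping the codewords if necessary, $\theta\le1/2$. The condition $dC/d\theta=0$ says that $G(\nu)=0$.

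Round $\nu_t$ up when $a_t\ge0$ and down otherwise. This gives an integer vector $y$ with $0\le G(y)\le\sum_t|a_t|=O(\log A)$. Since $d\le\nu_t\le d+|\pi|A$, Stirling's formula gives $\mathbb P_\nu(y)\ge A^{-O(1)}$. By (8),
$$2\mathbb P_{\rm e}\ge\mathbb P_2(G\ge0)\ge e^{-C}A^{-O(1)}. \tag{9}$$

**Step 2: the first codeword has $\ell$ large entries.** Apply (8) to the code $(r,0)$ with any fixed parameter $\theta'\in(0,1)$. Since a minimum is at most a weighted geometric mean, that code has error probability at most
$$\exp\big(-(1-\theta')|\pi|P+O(A^{1-\theta'})\big).$$
The optimal code does at least as well, and $\theta'$ is arbitrary. Hence (9) gives $C\ge|\pi|P-o(A)$. Both $\sum_t\lambda_t$ and $\sum_t\mu_t$ are at most $|\pi|P$, and $1-\theta\ge1/2$. It follows that
$$\sum_sx_{1,s}=P-o(A),\qquad \nu_t=o(A)\ \text{ for all }t. \tag{10}$$

Since $\beta>\ell-1$ and $x_{1,s}\le A$, there is a set $H$ of $\ell$ input slots on which $x_{1,s}\ge cA$, for a constant $c>0$. Call an output slot *heavy* if it belongs to $H+\{0,\dots,K-1\}$.

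In a heavy slot, $\lambda_t\ge cA\min_j\pi_j$. So (10) gives $e^{-\theta a_t}=\nu_t/(d+\lambda_t)\to0$. As $\theta\le1/2$, we obtain
$$\frac{\nu_t}{d+\mu_t}=e^{(1-\theta)a_t}\to\infty,\qquad \nu_t\ge\sqrt{d(d+\lambda_t)}=\Omega(\sqrt A). \tag{11}$$

**Step 3: the second codeword avoids the heavy slots.** Let $t$ be heavy. By (8) and the Poisson lower-tail bound,
$$\mathbb P_2(G\ge0,\ Y_t<\nu_t/2)\le e^{-C}\,\mathbb P_\nu(Y_t<\nu_t/2)\le e^{-C-\nu_t/8}.$$
By (9) and (11), this is at most $\mathbb P_2(G\ge0)/2$ for large $A$. Hence $\mathbb E_2[Y_t\mid G\ge0]\ge\nu_t/4$.

Let $s$ be an input slot within distance $K-1$ of $H$. Then $t=s+j$ is heavy for some $0\le j<K$. As in [1, Appendix B], we fix the decision region and differentiate:
$$\frac{\partial\log\mathbb P_2(G\ge0)}{\partial x_{2,s}}=\sum_{i=0}^{K-1}\pi_i\left(\frac{\mathbb E_2[Y_{s+i}\mid G\ge0]}{d+\mu_{s+i}}-1\right)\ge\frac{\pi_j\nu_t}{4(d+\mu_t)}-|\pi| .$$
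By (11), this is positive for large $A$. If $x_{2,s}$ were positive, lowering it would reduce the error probability. Therefore $x_{2,s}=0$.

At least $\min(N,\ell+K-1)$ input slots lie within distance $K-1$ of $H$, because each unit increase of the distance adds a slot until the block is covered. So $x_2$ has at most $n'$ nonzero entries. ∎

### F. Proof of Theorem 7

We reduce from the NP-complete problem of deciding whether a graph on $\{1,\dots,V\}$ has a clique of size $n$. We may assume that $2\le n\le V$ and that the graph has an edge. Encoding edges as differences of integers with distinct sums is a known device, used for circulant graphs in [13].

**Step 1: encoding the graph.** Let $R=3V^2+1$ and $g_i=i+Ri^2+R^2i^3$. A sum $g_i+g_j+g_k$ determines the first three power sums of $i,j,k$, and hence the multiset $\{i,j,k\}$. Put
$$D=\{g_i-g_j:\ i>j,\ i\text{ adjacent to }j\}.$$
For a finite set $T\subset\mathbb Z$, let $e(T)$ be the number of pairs in $T$ whose distance lies in $D$.

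We claim that an $n$-clique exists if and only if some $T$ with $|T|=n$ has $e(T)=\binom n2$. A clique gives such a set through $i\mapsto g_i$.

Conversely, translate $T$ so that $0\in T$. Write each other element as $g_i-g_j$ for an ordered pair $(i,j)$ of adjacent vertices. For two such elements $g_i-g_j$ and $g_k-g_l$, the difference is $g_p-g_q$ with $p,q$ adjacent. Hence $\{i,l,q\}=\{j,k,p\}$ as multisets. Since $q\ne p$, $i\ne j$ and $k\ne l$, only two cases are possible:

- $q=j$, $l=p$ and $i=k$;
- $q=k$, $i=p$ and $l=j$.

In either case the two pairs agree in one coordinate, and their other coordinates are adjacent. Viewed as edges of a bipartite graph, the $n-1$ pairs meet pairwise, so they form a star. Its centre and leaves are an $n$-clique.

**Step 2: the channel.** Let $\epsilon=1/(n^2|D|)$ and $\rho=\mathbf 1_{\{0\}}+\epsilon\mathbf 1_D$. For an integer $b$ chosen below, set
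$$\pi=\rho/2,\qquad d=b^2,\qquad A=2b/n,\qquad N=2g_V+K,$$
where $K=1+\max D$. Then $|\pi|\le1$ and $P=2b$, so every profile entry is at most $2b$.

Write $x_m=A\xi_m$ and $\Delta=\|\lambda-\mu\|_2/b$. Then
$$\Delta^2\le\big(\|\xi_1*\rho\|_2^2+\|\xi_2*\rho\|_2^2\big)/n^2,$$
with equality when the profiles are disjoint. The convex function $\|\xi*\rho\|_2^2$ is maximized over the feasible polytope at a vertex $\mathbf 1_T$ with $|T|\le n$. At such a vertex,
$$\|\mathbf 1_T*\rho\|_2^2=|T|+2\epsilon\,e(T)+\epsilon^2\|\mathbf 1_T*\mathbf 1_D\|_2^2 .$$
The last term is at most $\epsilon^2n^2|D|=\epsilon$. In particular, every code has $\Delta^2\le2(n+1)/n^2<4$.

Define
$$\Delta_1^2=\frac{2\big(n+\epsilon n(n-1)\big)}{n^2},\qquad \Delta_0^2=\Delta_1^2-\frac{2\epsilon}{n^2}.$$
If there is no $n$-clique, then $e(T)\le\binom n2-1$ at every vertex, so every code has $\Delta\le\Delta_0$. If there is one, use the slots $g_i-1$ of its vertices for $x_1$, and delay them by $g_V+K-1$ for $x_2$. These profiles are disjoint, so this code has $\Delta\ge\Delta_1$.

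**Step 3: the gap.** Let $Q$ be the standard Gaussian tail function. Since $\Delta_1\le2$ and $\Delta_1-\Delta_0\ge\epsilon/(2n^2)$,
$$Q(\Delta_0/2)-Q(\Delta_1/2)\ge\gamma:=\epsilon/(20n^2).$$
Take $\eta=\gamma/4$, and take $b=O(1/\gamma)$ so large that the approximation error in Lemma 13 is at most $\gamma/4$.

If an $n$-clique exists, any code within $\eta$ of the optimum satisfies $Q(\Delta/2)\le Q(\Delta_1/2)+3\gamma/4$, and hence $\Delta>\Delta_0$. Comparing the rational number $\Delta^2$ of the returned code with $\Delta_0^2$ thus decides the clique problem. All parameters of the instance are polynomially bounded in $V$. ∎

## V. Conclusion

On a unimodal channel, with $P/A$ an integer or with symmetric coefficients, the transmitter should release at full rate until its budget is spent. In long blocks this is optimal at every power, and feedback adds nothing. In short blocks the truncated code is optimal for one bit at high power. For general coefficients, an efficiently computable description of optimal one-bit codes would imply $\mathsf P=\mathsf{NP}$.

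Two unimodal cases remain open. One is asymmetric coefficients with noninteger $P/A$, where Example 4 shows that the pulse code can fail. The other is short blocks at low power.

## Appendix: Some Lemmas

**Lemma 11.** *If $w\prec_{\rm w}v$, then $\mathbb E\max\{c,a\Lambda(w)\}\le\mathbb E\max\{c,a\Lambda(v)\}$ for all $a,c\ge0$.*

*Proof.* This is a standard thinning argument. Pad the two sequences to a common length. By [14, Theorem 2.C.4], $w_j=\sum_iv_iB_{ij}$ for a nonnegative matrix $B$ whose row and column sums are at most $1$.

Given a vector of counts, move each count from position $i$ to position $j$ independently with probability $B_{ij}$, and discard it with the remaining probability. Then add an independent $\mathsf{Poisson}\big(d(1-\sum_iB_{ij})\big)$ count at each position $j$.

For $\theta\in\{0,1\}$, this turns independent $\mathsf{Poisson}(d+\theta v_i)$ counts into independent $\mathsf{Poisson}(d+\theta w_j)$ counts. Under $\theta=0$, the likelihood ratio $\Lambda(w)$ of the new counts is therefore the conditional expectation of $\Lambda(v)$ given those counts. Jensen's inequality completes the proof. ∎

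**Lemma 12.** *Consider two equally likely messages. Let $v$ be any sequence with exactly $q$ positive entries, and let $w,w'\prec_{\rm w}v$. If $\sigma_q(w)<\sigma_q(v)$, then $\mathcal E(w,w')>\mathcal E(v,v)$.*

*Proof.* Sort $w$ and $v$ in nonincreasing order, and pad them to a common length $L>q$ with $w_L=v_L=0$. Put $z(\theta)=(1-\theta)w+\theta v$. By Lemma 11, for $0\le\theta<\theta'\le1$,
$$\mathcal E(w,w')\ge\mathcal E(z(\theta),v)\ge\mathcal E(z(\theta'),v)\ge\mathcal E(v,v).$$
It suffices to make the middle inequality strict.

Let $a_i=\log(1+z_i(\theta)/d)$. Fix $\theta<1$ so close to $1$ that $a_q>0$ and $a_q\ge2a_{q+1}$. The optimal rule for the disjoint profiles $(z(\theta),v)$ decides 1 when
$$G=\sum_ia_iY_i-\sum_j\log(1+v_j/d)\,Y'_j-b\ge0 .$$
Here $Y$ and $Y'$ are the counts in the two groups of slots, and $b$ is a constant.

Keep this rule and replace $z(\theta)$ by $z(\theta')$. The error under message 2 does not change. For bounded $F$, the derivative of $\mathbb EF(Y_i)$ in the mean of $Y_i$ is $\mathbb E[F(Y_i+1)-F(Y_i)]$. Put $F_i=\mathbb P_1(-a_i\le G<0)$, so that $F_1\ge\dots\ge F_L=0$. The derivative of the error under message 1 at $\theta'=\theta$ is then
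$$-\sum_i(v_i-w_i)F_i=-\sum_{k<L}\big(\sigma_k(v)-\sigma_k(w)\big)(F_k-F_{k+1}).$$

Every summand on the right is nonnegative. For $k=q$,
$$F_q-F_{q+1}=\mathbb P_1(-a_q\le G<-a_{q+1}).$$
Let $\alpha=a_{q+1}$ if this is positive, and $\alpha=a_q$ otherwise. The interval $[-a_q,-a_{q+1})$ has length at least $\alpha$. It therefore contains a number $i\alpha-j\log(1+v_1/d)-b$ with integers $i,j\ge0$, and $G$ takes each such value with positive probability. So the derivative is negative, and the middle inequality is strict for $\theta'$ slightly larger than $\theta$. ∎

**Lemma 13.** *Let $d=b^2$, let all entries of $\lambda$ and $\mu$ lie in $[0,2b]$, and let $\Delta=\|\lambda-\mu\|_2/b\le2$. For two equally likely messages,*
$$\mathbb P_{\rm e}=Q(\Delta/2)+O(1/b)\qquad\text{as }b\to\infty,$$
*with an absolute implied constant.*

*Proof.* The case $\Delta=0$ is trivial. Otherwise let $a_t$ and $G$ be as in Section IV-E. By Taylor's theorem, there are $\zeta_t,\zeta'_t\in[d,d(1+2/b)]$ with
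$$a_t=\frac{\lambda_t-\mu_t}{\zeta_t},\qquad \mathbb E_1G=\sum_t\frac{(\lambda_t-\mu_t)^2}{2\zeta'_t}.$$
Under message 1, $G$ thus has mean $\frac12\Delta^2(1+O(1/b))$ and variance $s^2=\Delta^2(1+O(1/b))$. Also $\max_t|a_t|\le\Delta/b$.

The Berry–Esseen theorem [15, Ch. XVI.5] concerns a sum of independent variables with total variance $s^2$. It bounds the distance between its distribution function and that of the matching Gaussian by $6s^{-3}$ times the sum of the third absolute central moments.

Split each $Y_t$ into $k$ independent, identically distributed Poisson summands, and let $k\to\infty$. The sum of these moments tends to
$$\sum_t|a_t|^3(d+\lambda_t)\le s^2\Delta/b .$$
The distance is therefore $O(1/b)$, and $\mathbb P_1(G<0)=Q(\Delta/2)+O(1/b)$. The same argument applies under message 2. ∎
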